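\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}

\title{\LARGE \bf
Guaranteed Feasibility over Unbalanced Broadcast Networks\\
Needs a Buffer or Exponential Worst-Case Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper studies how fast $N$ agents can solve a convex problem with
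coupled constraints over a time-varying directed network, when each agent
knows its out-degree but not who hears it. We require the constraint
violation to stay within a buffer $\epsilon$ on every graph sequence, and we
ask for progress only on $B$-connected sequences. For a quadratic balancing
problem, with $B\ge9$ and out-degrees at most $\Delta\le N/8$, we prove that
the best algorithm with $\epsilon=0$ needs $(B\Delta)^{\Theta(N)}$ rounds in
the worst case to reach constant accuracy. The lower bound allows
identifiers, randomization, and unlimited messages, memory, and computation.
A buffer removes the exponential cost: the optimal number of rounds is
$\Theta(BN^2/\epsilon)$ for every $\epsilon$ between an exponentially small
threshold and $N/140$. We also show that every exactly feasible algorithm for
this problem is, in a precise sense, a push protocol with equal shares.
Consequently, for bounded out-degrees and local sets of bounded size, the
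optimal time to cancel a unit imbalance on any fixed strongly connected
digraph is within a constant factor of its Ces\`aro mixing time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Coupled constraints describe shared physical resources, such as the power
balance of a grid or the capacities of data centers that host network slices.
An optimization algorithm in such a system is stopped after finitely many
rounds and its output is put into operation. If communication has been poor,
a suboptimal output may be acceptable, whereas an infeasible one usually is
not.

Many distributed algorithms offer this protection. They include the
center-free methods \cite{ho1980,lakshmanan2008,doan2017}, doubly stochastic
averaging \cite{nedic2009}, and violation-free methods for more general
constraints \cite{wu2023,liu2024,wu2025}. The methods in
\cite{doan2017,nedic2009} preserve the total resource on every graph sequence
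in their model, and their convergence time is quadratic in the number $N$ of
agents. They rely, however, on bidirectional links or doubly stochastic
weights. On unbalanced directed networks one uses push-sum
\cite{kempe2003,nedic2015} or dual tracking \cite{zhang2020}, whose outputs
need not be feasible before the limit.

Wang, Zhu, Ou, and Lu \cite{wang2023} took a different route. Their buffering
drift-plus-penalty (B-DPP) algorithm adds a buffer to local virtual queues and
becomes feasible after finitely many rounds on time-varying directed networks.
They also observed that the size of the buffer trades optimality against
feasibility. Their result needs doubly stochastic weights, and their
feasibility time depends on the connectivity period $B$, so it says nothing
about an output produced after an unexpected outage. This leaves a basic
question. On a general directed network, what does it cost to make
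feasibility independent of connectivity, and is a buffer really needed?

Existing lower bounds do not answer it. Exponentially slow examples are known
for particular linear iterations \cite{olshevsky2009,charron2015}. Quadratic
lower bounds are known for smooth updates of a single scalar state
\cite{olshevsky2010} and for matching-based load balancing
\cite{dinitz2017}. Bounds for first-order methods, such as
\cite{kovalev2021}, count the rounds needed to \emph{learn} the optimum. None
of these excludes a fast algorithm with long messages, since flooding reveals
the whole problem to everyone in $(N-1)B$ rounds.

This paper shows that \emph{moving} to the optimum can be exponentially harder
than learning it. We use the communication model of push-sum, in which a
sender knows how many agents hear it but not which ones. Our contributions are
as follows:
\begin{enumerate}
\item For a quadratic balancing problem, with $B\ge9$ and out-degrees at most
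$\Delta\le N/8$, the best algorithm that is feasible on every graph sequence
needs $(B\Delta)^{\Theta(N)}$ rounds on the worst $B$-connected sequence. To
our knowledge, no superpolynomial bound was known for feasible algorithms with
unrestricted messages and computation.
\item In the same setting, a buffer $\epsilon$ changes the optimal time to
$\Theta(BN^2/\epsilon)$, for all $\epsilon$ from an exponentially small
threshold up to $N/140$. The algorithm attaining this bound applies to general
convex problems with a feasible starting point.
\item For $\Delta<N/2$, exact feasibility in the balancing problem forces every
algorithm to act as a push protocol with equal shares.
\item For bounded $\Delta$ and local sets of bounded size, we determine up to
a constant factor the optimal time to cancel a unit imbalance on \emph{every}
fixed strongly connected digraph. It is the Ces\`aro mixing time of the random
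walk.
\end{enumerate}
The lower bounds and the structural result are the new content. The matching
algorithms are simple adaptations of known ideas, credited where they appear.

Section~\ref{sec:problem} defines the model, and Section~\ref{sec:alg} gives
two algorithms. Section~\ref{sec:analysis} states the upper and lower bounds,
Section~\ref{sec:example} evaluates them on a network slicing example, and
Section~\ref{sec:conclusion} concludes. The theorems are proved in the
Appendix.

\section{Problem Formulation}\label{sec:problem}

The agents $\V=\{1,\ldots,N\}$, $N\ge2$, wish to solve
\begin{equation}\label{eq:prob}
\begin{array}{cl}
\underset{x_i\in X_i,\ i\in\V}{\operatorname{minimize}}
 & f(\bx):=\sum_{i=1}^N f_i(x_i)\\
\operatorname{subject~to} & g(\bx):=\sum_{i=1}^N g_i(x_i)\le\mathbf{0}_p,
\end{array}
\end{equation}
where $f_i$, $g_i$, and $X_i$ are initially known only to agent $i$.

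\begin{assumption}\label{asm:prob}
Problem~\eqref{eq:prob} has the following properties:
\begin{enumerate}[(1)]
\item Each $X_i$ is a compact convex subset of a Euclidean space, on which
$f_i$ and all components of $g_i$ are convex and continuous.
\item Each agent holds a point $x_{i,0}\in X_i$, and
$g(\bx_0)\le\mathbf{0}_p$.
\end{enumerate}
\end{assumption}

An optimum then exists. We let $\bx^*$ be the one of least Euclidean norm.

In round $t\ge1$ the network is a directed graph
$\mathcal{G}_t=(\V,\mathcal{E}_t)$ without self-loops, where
$(j,i)\in\mathcal{E}_t$ means that $i$ hears $j$. Fix an integer $\Delta\ge1$.
A graph sequence is \emph{admissible} if every out-degree $d_{i,t}$ is at most
$\Delta$. It is \emph{$B$-connected} if the union of the graphs in each
\emph{window} of rounds $jB+1,\ldots,(j+1)B$, $j\ge0$, is strongly connected.

\begin{assumption}[\textit{Broadcast model}]\label{asm:comm}
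In round $t$, agent $i$ learns $d_{i,t}$, broadcasts one message, and receives
the messages of its in-neighbors. It is not told which agents receive its
message.
\end{assumption}

Everything that agent $i$ can know after round $t$ is contained in its
\emph{view}, defined by $H_{i,0}=(i,f_i,g_i,X_i,x_{i,0})$ and
\[
H_{i,t}=\big(H_{i,t-1},\,d_{i,t},\,
\{(H_{j,t-1},d_{j,t}):(j,i)\in\mathcal{E}_t\}\big).
\]
An \emph{algorithm} is any rule that maps $H_{i,t}$ to a decision
$x_{i,t}\in X_i$. The rule may depend on $N$, $B$, $\Delta$, the buffer, and a
deadline. No restriction is placed on messages, memory, or computation.
Randomized algorithms are treated in Remark~\ref{rmk:random}.

\begin{definition}\label{def:safe}
Given a \emph{buffer} $\epsilon\ge0$, an algorithm is \emph{$\epsilon$-safe}
on a class of problems if $g(\bx_t)\le\epsilon\one_p$ for every problem in the
class, every admissible sequence, and every $t$.
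\end{definition}

Any $t$ admissible graphs, followed by directed Hamiltonian cycles, form a
$(t+1)$-connected sequence. Definition~\ref{def:safe} therefore asks precisely
that the guarantee hold on uniformly connected networks whatever their actual
period turns out to be.

Our lower bounds concern the \emph{balancing problem}
\begin{equation}\label{eq:bal}
\underset{|x_i|\le R,\ i\in\V}{\operatorname{minimize}}\ \sum_{i=1}^N x_i^2
\quad\operatorname{subject~to}\ \sum_{i=1}^N x_i=\sum_{i=1}^N b_i,
\end{equation}
where $R\ge2$ and $x_{i,0}=b_i\in[-1,1]$ is private. This is \eqref{eq:prob}
with $g_i(x_i)=(x_i-b_i,\,b_i-x_i)^T$. Its solution is $\bar b\one$, where
$\bar b$ is the mean of the $b_i$. Let $T^*(\epsilon)$ be the least $T$ for
which some algorithm that is $\epsilon$-safe on \eqref{eq:bal} achieves
\begin{equation}\label{eq:target}
\|\bx_T-\bar b\one\|_1\le N/10
\end{equation}
for all $\bb\in[-1,1]^N$ and all admissible $B$-connected sequences.

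\section{Algorithm Development}\label{sec:alg}

The obvious method is to flood the problem data and switch to $\bx^*$ in round
$(N-1)B$. It is feasible if the network really is $B$-connected. After an
outage, however, some agents may know $\bx^*$ while others do not, and a
partial switch can violate the constraints badly.

With a buffer, the switch can be made in small steps. We synchronize these
steps by the information levels that Varghese and Lynch \cite{varghese1996}
used for the coordinated attack problem \cite{halpern1990}. Agent $i$ keeps a
level $\nu_i$ and, for each $j\ne i$, the highest level $\nu_{ij}$ that it
knows $j$ to have reached. Given a common schedule
$0=\theta_0\le\theta_1\le\cdots\le1$, it sets
\begin{align}
\nu_i&=1+\min_{j\ne i}\nu_{ij},\label{eq:level}\\
x_{i,t}&=(1-\theta_{\nu_i})x_{i,0}+\theta_{\nu_i}x_i^*.\label{eq:ramp}
\end{align}
An agent with $\nu_i\ge1$ has heard from everyone and can compute $\bx^*$. An
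agent with $\nu_i=0$ does not need it. Algorithm~\ref{alg:ramp} summarizes the
method.

\begin{algorithm}[t]
\caption{Buffered ramp}\label{alg:ramp}
\begin{algorithmic}[1]
\STATE \textbf{Initialization}: $\nu_i=0$ and $\nu_{ij}=-1$ for all $j\ne i$.
\FOR{$t=1,2,\ldots$}
\STATE Agent $i$ broadcasts $\nu_i$, $(\nu_{ij})_{j\ne i}$, and all problem
data that it knows.
\STATE It raises each $\nu_{ij}$ to the highest level reported for $j$, if
that level is larger.
\STATE It updates $\nu_i$ by \eqref{eq:level} and $x_{i,t}$ by
\eqref{eq:ramp}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\Lambda=\sum_i\|g_i(x_i^*)-g_i(x_{i,0})\|_\infty$ measure the amount to be
reallocated.

\begin{lemma}\label{lem:ramp}
Suppose Assumptions~\ref{asm:prob}--\ref{asm:comm} hold, and let $\nu$ be the
smallest level after round $t$. On every graph sequence,
\begin{equation}\label{eq:rampviol}
g(\bx_t)\le(1-\theta_\nu)g(\bx_0)+(\theta_{\nu+1}-\theta_\nu)\Lambda\one_p .
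\end{equation}
On a $B$-connected sequence, $\nu\ge\lfloor t/((N-1)B)\rfloor$.
\end{lemma}
\begin{proof}
Levels never decrease, so $\nu_{ij}\le\nu_j$ and hence
$\nu_i\in\{\nu,\nu+1\}$. By convexity, $g(\bx_t)$ is at most
$(1-\theta_\nu)g(\bx_0)+\theta_\nu g(\bx^*)
+\sum_i(\theta_{\nu_i}-\theta_\nu)(g_i(x_i^*)-g_i(x_{i,0}))$, which gives
\eqref{eq:rampviol}. On a $B$-connected sequence, a flooded value reaches a new
agent in each window until everyone has it. The smallest level therefore
increases at least once every $N-1$ windows.
\end{proof}

Without a buffer, the resource in \eqref{eq:bal} can be handed over directly.
In a \emph{push protocol}, agent $i$ announces a share $m_{i,t}$, and
\begin{equation}\label{eq:push}
x_{i,t}=x_{i,t-1}-d_{i,t}m_{i,t}+\sum_{j:(j,i)\in\mathcal{E}_t}m_{j,t}.
\end{equation}
This is the mass update of push-sum \cite{kempe2003,nedic2015}, and it
preserves $\sum_ix_{i,t}$ on every graph. Our \emph{lazy push} algorithm floods
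the $b_i$ and uses \eqref{eq:push} with
\begin{equation}\label{eq:lazy}
m_{i,t}=\frac{x_{i,t-1}-\bar b}{2B\Delta}
\end{equation}
once agent $i$ knows $\bar b$, and with $m_{i,t}=0$ before then.

\begin{remark}
Algorithm~\ref{alg:ramp} uses neither $B$ nor the out-degrees. Lazy push uses
$B$ only for speed. Both flood the problem data, because their purpose is to
identify the optimal number of rounds. We make no claim about their message
size or privacy.
\end{remark}

\begin{table*}[t]
\centering\footnotesize
\caption{Rounds for Constant Accuracy on Problem~\eqref{eq:bal}. The Last Two
Rows Assume the Conditions of Theorem~\ref{thm:main}.}\label{tab:compare}
\begin{tabular}{|l|l|l|l|}
\hline
Method & Network & Feasibility guarantee & Rounds if $B$-connected\\
\hline
Gradient balancing \cite{doan2017} & undirected & exact, on every sequence
 & $O(BN^2)$\\
\hline
Averaging \cite{nedic2009} & doubly stochastic, nonzero weights $\ge a$
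 & exact, on every sequence & $O(BN^2/a)$\\
\hline
Flood and switch & unbalanced & only on $B$-connected sequences & $(N-1)B$\\
\hline
Best possible, no buffer & unbalanced & exact, on every sequence
 & $(B\Delta)^{\Theta(N)}$\\
\hline
Best possible, $\epsilon$ as in \eqref{eq:law} & unbalanced
 & within $\epsilon$, on every sequence & $\Theta(BN^2/\epsilon)$\\
\hline
\end{tabular}
\end{table*}

\section{Convergence Analysis}\label{sec:analysis}

We first record what the two algorithms achieve, and then bound what any
algorithm can achieve.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{asm:prob}--\ref{asm:comm} hold. Let $\epsilon>0$ and
let $L\ge\max\{2,\Lambda/\epsilon\}$ be an integer. The following hold, where
the convergence claims refer to admissible $B$-connected sequences.
\begin{enumerate}[(1)]
\item With $\theta_\nu=\min\{1,\nu/L\}$, Algorithm~\ref{alg:ramp} is
$\epsilon$-safe, and $\bx_t=\bx^*$ for all $t\ge(N-1)BL$.
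\item If $g(\bx_0)\le-\epsilon\one_p$ and $\theta_\nu=1-(1-1/L)^\nu$, it is
$0$-safe, and
\[
\|\bx_t-\bx^*\|_1\le(1-1/L)^{\lfloor t/((N-1)B)\rfloor}\|\bx_0-\bx^*\|_1 .
\]
\item On \eqref{eq:bal} with $R\ge N$, lazy push is $0$-safe and achieves
\eqref{eq:target} within $2BN(4B\Delta)^{N/2}$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Our main result is the following. For $\epsilon=0$, read $N^2/\epsilon$ as
$\infty$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asm:comm} holds, $N\ge16$, $B\ge9$,
$1\le\Delta\le N/8$, $R\ge N$, and $0\le\epsilon\le N/140$. Then
\begin{align}
T^*(\epsilon)&\ge\frac{B}{22000}
\min\Big\{\frac{N^2}{\epsilon},\ \frac1N\Big(\frac{B\Delta}{5}\Big)^{N/4}\Big\},
\label{eq:lower}\\
T^*(\epsilon)&\le3B
\min\Big\{\frac{N^2}{\epsilon},\ N(4B\Delta)^{N/2}\Big\}.\label{eq:upper}
\end{align}
Moreover,
\begin{equation}\label{eq:lowerzero}
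T^*(0)\ge\frac{B}{40N}
\Big(\frac{B\Delta}{5}\Big)^{\lfloor N/2\rfloor-\Delta-1}.
\end{equation}
Both lower bounds hold even if safety is required only in the final round $T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Thus $T^*(0)=(B\Delta)^{\Theta(N)}$. If $\Delta=o(N)$ and $B\Delta\to\infty$,
the exponent is $(\frac12+o(1))N$. With a buffer, the bounds match up to an
absolute constant:
\begin{equation}\label{eq:law}
T^*(\epsilon)=\Theta\Big(\frac{BN^2}{\epsilon}\Big)\ \text{ for }\
\frac{N^3}{(B\Delta/5)^{N/4}}\le\epsilon\le\frac{N}{140}.
\end{equation}
Table~\ref{tab:compare} compares these results with the balanced case, where
no buffer is needed for polynomial time. The lower bounds do not depend on
$R$, so they are not caused by saturated local constraints. They are already
exponential for $\Delta=1$, so they are not caused by several agents hearing
the same message either.

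The proof rests on the following notion. Fix a deadline $T$. The
\emph{settlement} $z_{i,t}$, $0\le t\le T$, is the decision $x_{i,T}$ that
agent $i$ would make if rounds $t+1,\ldots,T$ had no edges. It is a function of
$H_{i,t}$, and $\bz_T=\bx_T$. The next theorem shows that under exact
feasibility the settlements must obey \eqref{eq:push}, however the algorithm
is designed.

\begin{theorem}\label{thm:rigid}
Suppose Assumption~\ref{asm:comm} holds and $2\Delta<N$. Fix an instance of
\eqref{eq:bal} and an algorithm whose output $\bx_T$ is feasible on every
admissible sequence. Then there are shares $m_{i,t}$, each determined by
$(H_{i,t-1},d_{i,t})$, such that on every admissible sequence and for all
$1\le t\le T$,
\begin{equation}\label{eq:rigid}
z_{i,t}=z_{i,t-1}-d_{i,t}m_{i,t}+\sum_{j:(j,i)\in\mathcal{E}_t}m_{j,t},
\end{equation}
and $\sum_i|m_{i,t}|\le3R$.
\end{theorem}
\begin{proof}
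See Appendix~\ref{app:rigid}.
\end{proof}

A safe algorithm is bound by \eqref{eq:rigid} even when the network never
changes. Let $\mathcal{G}$ be a strongly connected digraph with out-degrees
$d_j\le\Delta$. Set $P_{ij}=1/d_j$ for each edge $(j,i)$ and $P_{ij}=0$
otherwise, and let $A_t=\frac1t\sum_{s=0}^{t-1}P^s$. With $\be_i$ denoting the
unit vectors, the Ces\`aro mixing time is
\[
\tau(\mathcal{G})=\min\Big\{t\ge1:\
\max_{i,j}\|A_t(\be_i-\be_j)\|_1\le\tfrac12\Big\}.
\]
Consider algorithms that are $0$-safe on the instances of \eqref{eq:bal} with
$\|\bb\|_1\le2$; they may be tailored to $\mathcal{G}$. Let $T(\mathcal{G})$
be the least $T$ for which one of them achieves $\|\bx_T\|_1\le1/4$ for every
unit imbalance $\bb=\be_i-\be_j$ when $\mathcal{G}_t=\mathcal{G}$ for all $t$.

\begin{theorem}\label{thm:graph}
Suppose Assumption~\ref{asm:comm} holds and $2\Delta<N$. For every strongly
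connected digraph $\mathcal{G}$ with out-degrees at most $\Delta$,
\[
\frac{\tau(\mathcal{G})}{25R\Delta}\le T(\mathcal{G})\le11\,\tau(\mathcal{G}).
\]
For $\Delta=2$ and even $N\ge6$, some such digraph has
$T(\mathcal{G})\ge2^{N/2}/(400R)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

The upper bound is attained by the running average of a linear push protocol
with one number per message. For bounded $R$ and $\Delta$, no amount of extra
information improves on it by more than a constant factor.

\begin{remark}\label{rmk:deadline}
Theorem~\ref{thm:main} needs safety only at the deadline, and a running
average is a function of the view. It therefore applies to finite-time
feasibility in the sense of \cite{wang2023}, whenever the feasibility time is
at most $T$ regardless of connectivity. If the agents can instead rely on a
guaranteed period $\bar B$, the lower bounds still apply to all deadlines
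$T<\bar B$, because any $T$ admissible graphs extend to a $\bar B$-connected
sequence. Some such restriction is necessary, since flooding and switching
then succeeds in round $(N-1)\bar B$.
\end{remark}

\begin{remark}\label{rmk:slater}
The buffer can be read as a Slater margin. Subtract $(\epsilon/N)\one_2$ from
each $g_i$ in \eqref{eq:bal}. Then $\bx_0$ is a Slater point with margin
$\epsilon$, and exact feasibility for the new problem is $\epsilon$-safety for
\eqref{eq:bal}. The hard instances have $\bar b=0$, so their optimum remains
$\mathbf{0}$, and failing \eqref{eq:target} means an objective error above
$N/100$. Hence, in the range \eqref{eq:law}, the time $O(BN^2/\epsilon)$ that
Theorem~\ref{thm:upper}(2) gives for constant accuracy is optimal.
\end{remark}

\begin{remark}\label{rmk:random}
A randomized algorithm is a random rule, drawn independently of the instance
and the graph sequence. Its mean is a deterministic rule. If the randomized
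algorithm is almost surely $\epsilon$-safe, then its mean is $\epsilon$-safe,
and by convexity the error of the mean is at most the expected error. All our
lower bounds thus hold for randomized algorithms with error measured in
expectation.
\end{remark}

\section{Numerical Example}\label{sec:example}

Problem~\eqref{eq:bal} arises in network slicing, the application considered in
\cite{wang2023}. Suppose that each of $N$ slices carries $2R$ units of traffic,
with $R\ge N$, and sends $R+x_i$ to one data center and $R-x_i$ to another.
Slice $i$ has reserved capacities $R+b_i$ and $R-b_i$, and it prefers an even
split. Each data center provides its total reserved capacity plus a spare
amount $\epsilon$. An algorithm is $\epsilon$-safe exactly when it never
overloads either center.

We evaluate the bounds for $N=100$, $B=25$, and $\Delta=2$; no simulation is
involved. On any $B$-connected sequence, all slices know the optimum after
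$2475$ rounds. With $\epsilon=1/2$, Theorem~\ref{thm:upper}(1) with $L=400$
shows that they can safely reach it within $990{,}000$ rounds. With
$\epsilon=0$, \eqref{eq:lowerzero} shows that every safe algorithm needs more
than $6\times10^{44}$ rounds in the worst case to achieve \eqref{eq:target}.

\section{Conclusion}\label{sec:conclusion}

We have quantified the cost of guaranteeing feasibility independently of
connectivity, when senders know only their out-degrees. For the balancing
problem under the conditions of Theorem~\ref{thm:main}, this cost is
$(B\Delta)^{\Theta(N)}$ rounds without a buffer and $\Theta(BN^2/\epsilon)$
rounds with a buffer that is not exponentially small. It remains open whether
the latter bound can be attained with short messages, and what the exact base
of the exponential is.

\appendix

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In part (1), $\theta_{\nu+1}-\theta_\nu\le1/L$, so \eqref{eq:rampviol} gives
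$g(\bx_t)\le\epsilon\one_p$. In part (2),
$\theta_{\nu+1}-\theta_\nu=(1-\theta_\nu)/L$, so
$g(\bx_t)\le(1-\theta_\nu)(\Lambda/L-\epsilon)\one_p\le\mathbf{0}_p$. Both
convergence claims follow from \eqref{eq:ramp} and the bound on $\nu$ in
Lemma~\ref{lem:ramp}.

For part (3) we use Dobrushin's inequality: if $A$ is column stochastic and
$\one^T\br=0$, then
\begin{equation}\label{eq:dob}
\|A\br\|_1\le\tfrac12\max_{i,j}\|A(\be_i-\be_j)\|_1\,\|\br\|_1 .
\end{equation}
It holds because $\br$ is a nonnegative combination of vectors $\be_i-\be_j$
with total coefficient $\|\br\|_1/2$.

Let $\br_t=\bx_t-\bar b\one$. By \eqref{eq:push}--\eqref{eq:lazy}, each round
multiplies $\br_{t-1}$ by a column-stochastic matrix with diagonal entries at
least $1-1/(2B)$. Hence $\one^T\br_t=0$, and $\|\br_t\|_1$ is nonincreasing
with $\|\br_0\|_1\le\sqrt N\|\bb\|_2\le N$. In particular
$|x_{i,t}|\le1+N/2\le R$, which proves safety.

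After $N-1$ windows all agents know $\bar b$. Since $(1-1/(2B))^B\ge1/2$, the
matrix product over any later window has entries at least $1/(4B\Delta)$ on
its diagonal and on the edges of a strongly connected graph. Let
$h=\lfloor N/2\rfloor$ and $Y=(4B\Delta)^h$. By induction on the number of
windows, each column of a product over $h$ windows has at least $h+1>N/2$
entries of size at least $1/Y$. Any two columns share such an entry, so by
\eqref{eq:dob} the product contracts $\|\br_t\|_1$ by the factor $1-1/Y$. Thus
\eqref{eq:target} holds after $(N-1)B+hB\lceil Y\ln10\rceil\le2BNY$ rounds.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For \eqref{eq:bal} we have $\Lambda\le2N$, so \eqref{eq:upper} follows from
Theorem~\ref{thm:upper}(1) with $L=\lceil2N/\epsilon\rceil$ and from
Theorem~\ref{thm:upper}(3).

For the lower bounds, fix a deadline $T$ and an algorithm that is
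$\epsilon$-safe in round $T$. The network may fall silent at any time. Hence
every admissible history satisfies
\begin{equation}\label{eq:sum}
|\one^T\bz_t-\one^T\bb|\le\epsilon .
\end{equation}
Also, $z_{i,t}=z_{i,t-1}$ if no edge touches $i$ in round $t$. We need three
lemmas, which hold for all $R$. The first shows that isolated agents cannot
discard their initial holdings.

\begin{lemma}\label{lem:initial}
Write $\bz_0(\bb)$ for the initial settlements on the instance $\bb$. Then
$\|\bz_0(\bb)-\bz_0(-\bb)-2\bb\|_1\le2\epsilon$. This uses safety only on
instances obtained from $\bb$ by changing signs.
\end{lemma}
\begin{proof}
We can write $z_{i,0}=b_i+\phi_i(b_i)$ for some function $\phi_i$. By
\eqref{eq:sum}, $|\sum_i\phi_i(b_i')|\le\epsilon$ whenever
$b_i'\in\{b_i,-b_i\}$ for all $i$. Choose the signs once to maximize every term
and once to minimize every term. Subtracting gives
$\sum_i|\phi_i(b_i)-\phi_i(-b_i)|\le2\epsilon$.
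\end{proof}

The second lemma shows that a sender cannot favor one receiver.

\begin{lemma}\label{lem:share}
Fix a history of rounds $1,\ldots,t-1$ with $t\le T$, an agent $s$, and an
integer $1\le d\le\min\{\Delta,N-2\}$. Let $\ell$ be the decrease of the
settlement of $s$ in round $t$ if $s$ has out-degree $d$ and hears nobody. For
$u\ne s$, let $\gamma_u$ be the increase of the settlement of $u$ if $u$ has
out-degree $0$ and hears only $s$, whose out-degree is $d$. Then
$|\gamma_u-\ell/d|\le2\epsilon$.
\end{lemma}
\begin{proof}
The quantities $\ell$ and $\gamma_u$ are determined by the views described, so
they do not depend on the rest of $\mathcal{G}_t$. For a set
$U\subseteq\V\setminus\{s\}$ of size $d$, apply \eqref{eq:sum} to the graph
whose only edges go from $s$ to $U$. Comparing with time $t-1$ gives
$|\sum_{v\in U}\gamma_v-\ell|\le2\epsilon$. Since $d\le N-2$, for distinct
$u,v\ne s$ there are two such sets that differ only by exchanging $u$ and $v$.
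Comparing them gives $|\gamma_u-\gamma_v|\le2\epsilon$. Taking $U\ni u$, we get
$|d\gamma_u-\ell|\le2\epsilon(d-1)+2\epsilon=2\epsilon d$.
\end{proof}

We call $\ell$ the \emph{loss} of the transmission. The third lemma limits how
much resource the buffer can move by creating it in one place and destroying it
in another. Its proof applies \eqref{eq:sum} to consistent cuts of the
execution, in the sense of \cite{chandy1985}.

\begin{lemma}\label{lem:ledger}
Let an interval of rounds within $\{1,\ldots,T\}$ be divided into $Q$
consecutive \emph{stages}. In each stage, let $\V$ be partitioned into
\emph{groups} so that no edge of the stage joins different groups. Let
$\bw\in\mathbb{R}^N$ and $\kappa\ge0$, and suppose that each group $E$ has a
number $w_E\in[-1,1]$ with $|w_i-w_E|\le\kappa$ for all $i\in E$. If
$\sigma_E$ is the change of $\sum_{i\in E}z_{i,t}$ during the stage of $E$,
then
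\[
\Big|\sum_Ew_E\sigma_E\Big|\le6\epsilon+12\epsilon\kappa Q,
\]
where the sum is over all groups of all stages.
\end{lemma}
\begin{proof}
Let $q(E)\in\{1,\ldots,Q\}$ be the stage of $E$, and set
$h(E)=w_E-2\kappa q(E)$. If $E'$ and $E$ share an agent and $q(E')<q(E)$, then
$|w_{E'}-w_E|\le2\kappa$, so $h(E')\ge h(E)$.

Fix $\eta\in\mathbb{R}$. Keep the groups with $h(E)>\eta$ and delete the edges
of all other groups. Each agent then lies in kept groups for an initial segment
of the stages and is isolated in the remaining ones. By induction on the stage,
the members of a kept group have their original views at the end of its stage.
In the modified execution, the total settlement therefore changes by
$S(\eta):=\sum_{E:h(E)>\eta}\sigma_E$ over the interval. By \eqref{eq:sum},
$|S(\eta)|\le2\epsilon$ for every $\eta$.

All values $h(E)$ lie in $[-a,1]$, where $a=1+2\kappa Q$. Hence
\begin{align*}
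\Big|\sum_Eh(E)\sigma_E\Big|
&=\Big|-a\sum_E\sigma_E+\int_{-a}^1S(\eta)\,d\eta\Big|\\
&\le2\epsilon(2a+1)=6\epsilon+8\epsilon\kappa Q .
\end{align*}
In the original execution, \eqref{eq:sum} gives
$|\sum_{E:q(E)\ge j}\sigma_E|\le2\epsilon$ for each $j$. Summing over
$j=1,\ldots,Q$ yields $|\sum_Eq(E)\sigma_E|\le2\epsilon Q$. The claim follows
from $w_E=h(E)+2\kappa q(E)$.
\end{proof}

We now construct a $B$-connected sequence on which a weighted sum of the
settlements decreases very slowly. The two ladders below are modeled on the
slowly mixing graphs of \cite{olshevsky2009,charron2015}. Rearranging agents
according to their loads is an idea used in \cite{dinitz2017}.

\textit{Step 1: Roles and weights.}
Set $\beta=\lfloor(B-5)/2\rfloor$ and $K=\beta\Delta$. Since $B\ge9$, we have
$\beta\ge2$ and $K\ge B\Delta/5$. Let $k\ge1$ be an integer such that
\[
n:=N-2\Delta-2k\quad\text{satisfies}\quad2\le n\le N/2 .
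\]
The agents are assigned to two \emph{pools} $\mathcal{P}^+,\mathcal{P}^-$ of
size $\Delta$, two \emph{ladders} $u_1^\pm,\ldots,u_k^\pm$, and a
\emph{bridge} $c_1,\ldots,c_n$. We also write $u_{k+1}^+=c_1$,
$u_{k+1}^-=c_n$, $c_0=u_k^+$, and $c_{n+1}=u_k^-$. Define
\[
\kappa=\frac{2}{2+(n-1)(1-1/K)},\qquad y_r=\kappa K^{r-k-1}
\]
for $1\le r\le k+1$. Then $\kappa\le\min\{1,4/n\}$, $y_1\le K^{-k}$, and
$\sum_ry_r\le2\kappa$.

Give the weight $\pm1$ to the agents of $\mathcal{P}^\pm$ and the weight
$\pm(1-y_r)$ to $u_r^\pm$. Along $c_0,\ldots,c_{n+1}$, let the weights decrease
in equal steps of $\kappa(1-1/K)$. The choice of $\kappa$ makes these
definitions agree. The resulting vector $\bw\in[-1,1]^N$ has entries symmetric
about zero, and $-\bw$ is the weight vector of the mirrored assignment. The
$N-n$ pool and ladder agents have $|w_i|\ge1/2$, so $\|\bw\|_1\ge N/4$.

Start with any assignment, and let $b_i=\operatorname{sign}(w_i)$, so that
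$\bar b=0$. By Lemma~\ref{lem:initial},
$\langle\bw,\bz_0(\bb)\rangle+\langle-\bw,\bz_0(-\bb)\rangle
\ge2\|\bw\|_1-2\epsilon$. Replacing $(\bb,\bw)$ by $(-\bb,-\bw)$ if necessary,
we obtain an instance with optimum $\mathbf{0}$ such that, at $t=0$,
\begin{equation}\label{eq:start}
\langle\bw,\bz_t\rangle\ge N/4-\epsilon .
\end{equation}

\textit{Step 2: Regular windows.}
A regular window has the following $2\beta+5\le B$ rounds, and no edges
afterwards.
\begin{itemize}
\item In the first round, each agent of $\mathcal{P}^\pm$ transmits to
$u_1^\pm$.
\item In each of the next $\beta$ rounds, every $u_r^\pm$ with odd $r\le k$
transmits with out-degree $\Delta$. In one of these rounds, its \emph{forward
round}, it is heard by $u_{r+1}^\pm$ and by $\Delta-1$ agents of
$\mathcal{P}^\pm$. In the others it is heard by all of $\mathcal{P}^\pm$. The
following $\beta$ rounds do the same for even $r\le k$.
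\item In the next two rounds, every $c_j$ with odd $j\in\{1,\ldots,n\}$
transmits with out-degree one, once to $c_{j-1}$ and once to $c_{j+1}$. The
last two rounds do the same for even $j\in\{1,\ldots,n\}$.
\end{itemize}
The union of these graphs is strongly connected. Indeed, each pool reaches the
bridge through all agents of its ladder, the bridge can be crossed in both
directions, and it leads through $u_k^\pm$ to every agent of
$\mathcal{P}^\pm$.

A ladder or bridge agent hears nobody during its consecutive transmissions.
Their losses are therefore determined before the first of them and do not
depend on the receivers, so we may choose the receivers according to the
losses. The forward round of $u_r^+$ is one with the \emph{smallest} loss, and
that of $u_r^-$ is one with the \emph{largest} loss. Agent $c_j$ is heard by
$c_{j-1}$ in the round with the \emph{larger} of its two losses.

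\textit{Step 3: Reset windows.}
In every window, we test whether $\|\bz_t\|_\infty>N^2$ just before and just
after the first round. If so, we abandon the regular schedule at once. Choose
$i$ with $|z_{i,t}|>N^2$, and use a directed cycle on $\V\setminus\{i\}$ for
one round. The settlement of $i$ does not change, so by \eqref{eq:sum} some
$i'\ne i$ now has a settlement of magnitude at least $(N^2-\epsilon)/N$. In the
next round, use only the edges $(i,j)$ and $(j,i)$ for some
$j\notin\{i,i'\}$. These two graphs have a strongly connected union. The rest
of the window has no edges.

The settlement of $i'$ is unaffected by the second graph, and the mean
settlement has magnitude at most $\epsilon/N$. At the end of the window,
therefore,
\[
\max_jz_{j,t}-\min_jz_{j,t}\ge(N^2-2\epsilon)/N\ge N/4 .
\]
We now reassign the roles, placing a maximizer in $\mathcal{P}^+$ and a
minimizer in $\mathcal{P}^-$. The other $N-2$ weights sum to zero, so a
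uniformly random assignment of the other agents contributes zero in expectation
to $\langle\bw,\bz_t\rangle$. We choose an assignment with a nonnegative
contribution. Then \eqref{eq:start} holds again.

We build the first $\lfloor T/B\rfloor$ windows by Steps 2--3, use no edges in
the remaining rounds up to $T$, and use a directed Hamiltonian cycle in every
later round. This sequence is admissible and $B$-connected. Let $t_0$ be the
end of the last reset window, or $0$ if there is none. Then \eqref{eq:start}
holds at $t_0$. It is followed by $J\le T/B$ regular windows with a fixed
$\bw$, and $\bx_T=\bz_{t_0+JB}$.

\textit{Step 4: Drift in a regular window.}
Divide the window into five stages. The first consists of the first $2\beta+1$
rounds. Each bridge round is a further stage, and the silent rounds are
attached to the last one. In the first stage, the two sets
$E^\pm=\mathcal{P}^\pm\cup\{u_1^\pm,\ldots,u_{k+1}^\pm\}$ are groups, with
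$w_{E^\pm}=\pm1$. In a bridge stage, each receiver forms a group with the
agents it hears, and $w_E$ is the weight of the receiver. All other agents are
singleton groups with their own weights. These groups satisfy the hypotheses of
Lemma~\ref{lem:ledger}.

Consider $E^+$. Let $\zeta_r$ be the change of the settlement of $u_r^+$ in the
first stage. Then $\sum_{i\in E^+}w_iz_{i,t}$ changes by
$\sigma_{E^+}-\sum_{r=1}^{k+1}y_r\zeta_r$. Write $\zeta_r=\gamma_r-\ell_r$,
where $\gamma_r$ is the gain of $u_r^+$ in the single round of this stage in
which it hears someone, and $\ell_r$ is the sum of its $\beta$ losses, with
$\ell_{k+1}=0$. Since the window is regular, $|\gamma_1|\le2N^2$. For
$r\le k$, the smallest loss of $u_r^+$ is at most $\ell_r/\beta$, so
Lemma~\ref{lem:share} gives $\gamma_{r+1}\le\ell_r/K+2\epsilon$. Using
$y_{r+1}=Ky_r$, we obtain
\begin{align*}
\sum_{r=1}^{k+1}y_r\zeta_r
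&=y_1\gamma_1+\sum_{r=1}^k(y_{r+1}\gamma_{r+1}-y_r\ell_r)\\
&\le2N^2K^{-k}+4\epsilon\kappa .
\end{align*}
With the same notation for $E^-$, its weighted sum changes by
$-\sigma_{E^-}+\sum_ry_r\zeta_r$. Here the largest loss is forwarded, so
$\gamma_{r+1}\ge\ell_r/K-2\epsilon$ and
$\sum_ry_r\zeta_r\ge-2N^2K^{-k}-4\epsilon\kappa$.

In a bridge group $E$ with receiver $u$, the weighted sum changes by
$w_E\sigma_E$ plus a term $(w_u-w_s)\ell$ for each sender $s$ with loss $\ell$.
If a sender has the losses $\ell'\ge\ell''$, its two terms add up to
$\kappa(1-1/K)(\ell'-\ell'')\ge0$.

Altogether, $\langle\bw,\bz_t\rangle$ changes over a regular window by at least
\[
\sum_Ew_E\sigma_E-4N^2K^{-k}-8\epsilon\kappa,
\]
where the sum is over the groups of that window.

\textit{Step 5: Summation.}
Add these bounds over the last $J$ windows, and apply Lemma~\ref{lem:ledger}
once, with $Q=5J$. By \eqref{eq:start} and $\kappa\le4/n$,
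\[
\|\bx_T\|_1\ge\langle\bw,\bx_T\rangle\ge\frac N4-7\epsilon
-\frac TB\Big(\frac{4N^2}{K^k}+\frac{272\epsilon}{n}\Big).
\]
If \eqref{eq:target} holds and $\epsilon\le N/140$, it follows that
\begin{equation}\label{eq:master}
T\ge B\Big(\frac{40N}{K^k}+\frac{2720\,\epsilon}{nN}\Big)^{-1}.
\end{equation}
\begin{itemize}
\item \textit{Proof of \eqref{eq:lower}}: Take $k=\lceil N/4\rceil$. Since
$N\ge16$ and $\Delta\le N/8$, we have $2\le N/8\le n\le N/2$. The bracket in
\eqref{eq:master} is at most $21800\max\{NK^{-k},\epsilon/N^2\}$, and
$K^k\ge(B\Delta/5)^{N/4}$.
\item \textit{Proof of \eqref{eq:lowerzero}}: Take $\epsilon=0$ and
$k=\lfloor N/2\rfloor-\Delta-1$ in \eqref{eq:master}. This choice is allowed
because $k\ge1$ and $n\in\{2,3\}$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

Fix a history up to round $t-1$ and out-degrees $d_1,\ldots,d_N$ for round $t$.
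If $d_s>0$, let $d_sm_s$ be the loss of $s$ when it has out-degree $d_s$ and
hears nobody. Otherwise let $m_s=0$. Thus $m_s$ is determined by
$(H_{s,t-1},d_s)$.

Consider all graphs in which each agent $s$ has out-degree $d_s$ or $0$, and
call $s$ \emph{active} if its out-degree is positive. Let $C_i$ be the set of
active agents $s$ such that $s=i$ or $i$ hears $s$. The view $H_{i,t}$ depends
on the graph only through $C_i$, so we may write $z_{i,t}=z_i(C_i)$. Define
\[
\rho_i(C)=z_i(C)-z_{i,t-1}+\mathbf{1}_{\{i\in C\}}d_im_i
-\sum_{s\in C\setminus\{i\}}m_s .
\]
By \eqref{eq:sum} with $\epsilon=0$, each of these graphs satisfies
$\sum_i\rho_i(C_i)=0$.

We show by induction on $|C|$ that $\rho_i(C)=0$ for all $i$ and all
$C\subseteq\{s:d_s>0\}$. For $C=\emptyset$ and $C=\{i\}$ this holds by
definition. For $C=\{s\}$ with $s\ne i$ it is Lemma~\ref{lem:share}, which
applies because $\Delta\le N-2$.

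Let $|C|\ge2$. Activate exactly the agents of $C$, and let $i$ hear every agent
of $C\setminus\{i\}$. Pick distinct $s,s'\in C$. The set consisting of $s$ and
its receivers contains $i$ and has at most $\Delta+1$ elements, and the same is
true for $s'$. Since $2\Delta+1\le N$, we can choose the receivers so that
these two sets meet only in $i$. Then $C_i=C$, while $C_j$ is a proper subset
of $C$ for every $j\ne i$. By induction $\rho_j(C_j)=0$ for $j\ne i$, and hence
$\rho_i(C)=0$. This proves \eqref{eq:rigid}.

Finally, let $u$ minimize $|m_u|$. The values $z_u(\{s\ne u:m_s>0\})$ and
$z_u(\{s\ne u:m_s<0\})$ lie in $[-R,R]$ and differ by $\sum_{s\ne u}|m_s|$.
Since $N\ge3$, we get $\sum_s|m_s|\le2RN/(N-1)\le3R$.

\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

We use the classical link between mixing times and solutions of
$(I-P)\bv=\bb$; see \cite{lovasz1998}. Since $A_t(I-P)=(I-P^t)/t$,
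\begin{equation}\label{eq:cesaro}
\|A_t(I-P)\bv\|_1\le2\|\bv\|_1/t .
\end{equation}

\begin{itemize}
\item \textit{Lower bound}: Let $T=T(\mathcal{G})\ge1$ and
$\bb=\be_i-\be_j$. Run an optimal algorithm on $\bb$ and on $-\bb$, with
outputs $\bx_T^+$ and $\bx_T^-$. Summing \eqref{eq:rigid} over the rounds gives
$\bx_T^\pm=\bz_0(\pm\bb)-(I-P)\bv^\pm$, where $v_s^\pm=d_s\sum_tm_{s,t}^\pm$
and $\|\bv^\pm\|_1\le3R\Delta T$. By Lemma~\ref{lem:initial},
\[
\bb=\tfrac12(\bx_T^+-\bx_T^-)+\tfrac12(I-P)(\bv^+-\bv^-).
\]
By \eqref{eq:cesaro}, $\|A_t\bb\|_1\le1/4+6R\Delta T/t$ for all $i$, $j$, and
$t$. Hence $\tau(\mathcal{G})\le\lceil24R\Delta T\rceil\le25R\Delta T$.

\item \textit{Upper bound}: Each agent starts with the mass $\xi_{i,0}=b_i$.
In each round it divides its mass equally among its out-neighbors, or keeps it
if it has none, and adds what it receives. It outputs
$x_{i,t}=\frac1t\sum_{s<t}\xi_{i,s}$. On every sequence the total mass is
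preserved and $\|\bx_t\|_1\le2\le R$, so the algorithm is $0$-safe. On
$\mathcal{G}$ we have $\bx_t=A_t\bb$.

Write $\tau=\tau(\mathcal{G})$. Then $I-A_\tau=(I-P)M$, where
$M=\frac1\tau\sum_{s<\tau}\sum_{r<s}P^r$ has induced $\ell_1$ norm at most
$\tau/2$. For $\bb=\be_i-\be_j$, \eqref{eq:dob} gives
$\|A_\tau^r\bb\|_1\le2\cdot4^{-r}$. Thus $\bb=(I-P)\bv$ with
$\bv=M\sum_{r\ge0}A_\tau^r\bb$ and $\|\bv\|_1\le4\tau/3$. By
\eqref{eq:cesaro}, $\|\bx_{11\tau}\|_1\le8/33<1/4$.

\item \textit{An exponential example}: We use a butterfly graph of the kind in
\cite{olshevsky2009,charron2015}. Let $h=N/2$ and name the agents
$a_1^\pm,\ldots,a_h^\pm$. The edges are $(a_r^\pm,a_{r+1}^\pm)$ for $r<h$,
$(a_r^\pm,a_1^\pm)$ for $r>1$, and $(a_h^\pm,a_h^\mp)$. This graph is strongly
connected, with out-degrees at most $2$. A random walk from $a_1^\pm$ can leave
its half only by following the path $a_2^\pm,\ldots,a_h^\pm,a_h^\mp$, whose
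$h-1$ steps each have probability $1/2$. It does so within $t$ steps with
probability at most $t2^{1-h}$. Hence
$\|A_t(\be_{a_1^+}-\be_{a_1^-})\|_1\ge2-t2^{3-h}$, so
$\tau(\mathcal{G})\ge2^{h-3}$ and $T(\mathcal{G})\ge2^h/(400R)$.
\end{itemize}

\end{document}
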